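# Monotone Multi-risk Extended Markov Ratio Decision Processes with Separable Aggregators: Strong Polynomiality in the Number of Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-risk Extended Markov Ratio Decision Process (EMRDP) asks for a policy that maximizes the ratio of reward to a concave aggregate of $m$ risks. For irreducible processes whose risks increase with the action, the best running time stated so far is $O(n^{2m+3}k^{m+1})$, for $n$ states, $k$ actions and fixed $m$. In the same setting, we remove $m$ from the exponent for separable aggregators: sums of concave nondecreasing functions of the individual risks, accessed through their values and supergradients. This class contains the linear and power aggregators. Our algorithm is exact, deterministic, and strongly polynomial in $n$, $k$ and $m$ jointly, in both the discounted and the expected average model. It rests on the supermodularity of the Lagrangian value function. We also show that some restriction on the aggregator is necessary. With two monotone risks, a deterministic algorithm that handles every concave aggregator through such an oracle needs $2^{\Omega(n)}$ queries. Hence the earlier bound does not hold in the generality in which it was stated.

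## 1 Introduction

In a Markov Decision Process (MDP) (Puterman 1994), an action that earns more often exposes the decision maker to more risk, and usually to several kinds of risk at once. One way to balance the two is to divide the reward by an aggregate of the risks. Derman (1962) studied a linear denominator. Zadorojniy, Osogami, and Davidovich (2023) raised a single risk to a power. They called the resulting model an EMRDP and solved it in $O(n^4k^2)$ operations when risk increases with the action.

The closest work to ours is that of Zadorojniy, Davidovich, and Osogami (2025), henceforth ZDO. They allow $m$ risks and any positive, monotonic, concave aggregator $\varphi$. Their algorithm visits the vertices of a triangulation of the set of attainable risk vectors. Their Theorems 8 and 10 state that, under monotonicity and for fixed $m$, it finds an optimal policy in $O(n^{2m+3}k^{m+1})$ operations. Their examples of aggregators are $\sum_i\omega_i\alpha_i$ and $\sum_i\alpha_i^{\omega_i}$.

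General techniques do not remove $m$ from the exponent. Enumeration based on edge directions has an exponent that grows with the number of criteria (Onn and Rothblum 2004; Michini and Wang 2026). Piecewise linear surrogates for separable concave costs (Magnanti and Stratila 2012) and discretization of continuous submodular functions (Bach 2019) give approximate solutions. If transitions do not depend on actions, the risks are modular functions of the policy, and one can use the familiar submodularity of concave functions of modular ones (see Stobbe and Krause 2010). When actions do affect transitions, neither the reward nor the risks need be modular.

In this work, we solve multi-risk EMRDP exactly, in time **strongly polynomial in $n$, $k$ and $m$**, for every separable aggregator given by a first-order oracle (Theorem 6). Both of ZDO's examples are separable. We keep their irreducibility and positiveness assumptions, weaken their monotonicity assumption, and need neither uniqueness nor general position. The polynomial has large degree, so we also give a simple $O(n^{m+3}k^{m+2})$ algorithm for fixed $m$ (Proposition 7).

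The restriction on the aggregator cannot simply be dropped. We construct instances with two risks that satisfy all four of ZDO's assumptions and on which general aggregators require exponentially many oracle queries (Theorem 8). Their Theorems 8 and 10 therefore cannot both hold for arbitrary aggregators when $m=2$. On these instances the triangulation has exponentially many vertices whatever the aggregator, so a polynomial algorithm cannot list it.

The argument runs as follows. Monotonicity makes the Lagrangian value function supermodular in the multipliers (Lemma 2). This reduces the ratio to $O(nk)$ additive problems (Proposition 3), each a supermodular maximization over a continuous box. We keep lower and upper bounds on an optimal policy as functions of its unknown multipliers, and we tighten them using polyhedral models (Proposition 4). Every round of Algorithm 1 proves a new implication between two decisions of the optimal policy, which bounds the number of rounds (Theorem 5). Measuring progress by implications is an idea of Iwata, Fleischer, and Fujishige (2001).

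## 2 Background

### Markov Decision Processes

The state set $\mathcal S$ has $n$ elements, and the actions are $1,\dots,k$, with $k\ge2$. Fix an initial distribution and a discount factor $\beta\in(0,1]$, where $\beta=1$ stands for the expected average model. A stationary policy $\pi\in\Pi$ has a normalized occupation measure $\rho^\pi\in\mathbb R^{nk}$. For a payoff vector $v\in\mathbb R^{nk}$ we write $v(\pi)=v^\top\rho^\pi$. The deterministic policies form the set $\Pi^{\rm det}$. The policy $\pi^{s,a}$ takes action $a$ at $s$ and agrees with $\pi$ elsewhere.

**Assumption 1 (Irreducibility).** *Every deterministic policy induces an irreducible Markov chain.*

The occupation measures then form a polytope $\{\rho\ge0: Q\rho=\mu\}$, where $Q$ has $n$ independent rows. Its vertices are the measures of the deterministic policies (Puterman 1994; Altman 1999). For $\pi\in\Pi^{\rm det}$, every state has positive mass $\rho^\pi(s)$, and the columns $(s,\pi(s))$ form a basis $Q_\pi$. The reduced costs
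$$\bar v^\pi(s,a)=v(s,a)-v_\pi^\top Q_\pi^{-1}Q_{(s,a)}$$
satisfy
$$v(\pi')-v(\pi)=\sum_s\rho^{\pi'}(s)\,\bar v^\pi(s,\pi'(s)),\qquad \pi'\in\Pi^{\rm det}.\tag{1}$$
Thus $\pi$ maximizes $v$ iff $\bar v^\pi\le0$. In that case, the deterministic maximizers are exactly the policies that use only actions of reduced cost zero.

### Supermodular Functions

We write $\vee$ and $\wedge$ for the coordinatewise maximum (join) and minimum (meet). A function $f$ on a product of chains is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$.

**Theorem 1** (Grötschel, Lovász, and Schrijver 1988; Iwata, Fleischer, and Fujishige 2001; Schrijver 2000). *A supermodular function on a product of finite chains, given by a value oracle, can be maximized in time strongly polynomial in the total number of elements of the chains.*

This is submodular function minimization over a ring family. We call one application of it an *SFM call*.

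**Theorem 2** (Topkis 1978). *(i) A function on a box is supermodular iff it has increasing differences in each pair of coordinates. (ii) Let $f$ be continuous and supermodular on $C\times T$, where $C$ is a compact box and $T$ is an interval. Then $f(\cdot,t)$ has a greatest maximizer, which is nondecreasing in $t$.*

We also use Newton's method in the form due to Dinkelbach (1967).

**Lemma 1.** *Let $H$ be convex and piecewise linear with at most $P$ pieces on $[b_0,b_1]$, with $H(b_0)\ge0>H(b_1)$. Suppose that evaluating $H$ at $b$ returns an affine minorant that is tight at $b$. Then $H$ has a unique zero in $[b_0,b_1]$, which can be found with $O(P)$ evaluations.*

*Proof.* Convexity gives uniqueness. Start at $b_0$, and while $H(b)>0$ move to the zero of the minorant. The minorant has negative slope, since it is negative at $b_1$. So the iterates increase, and they keep $H\ge0$. At an interior point of a piece, the minorant is that piece, so the next iterate is the zero or lies beyond the piece. Each piece therefore accounts for $O(1)$ evaluations. ∎

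## 3 Multi-risk Extended Markov Ratio Decision Processes

Let $r,d_1,\dots,d_m\in\mathbb R^{nk}$ be the reward and risk vectors, and put $\mathbf d(\pi)=(d_1(\pi),\dots,d_m(\pi))$. In ZDO, a *risk aggregator* is a positive, strictly monotonic, concave function $\varphi$ on $\mathbb R^m_{\ge0}$. The problem is
$$\mathrm{EMRDP}(\varphi):\qquad\max_{\pi\in\Pi}\ \frac{r(\pi)}{\varphi(\mathbf d(\pi))}.\tag{2}$$

**Assumption 2 (Positiveness).** *For all $\pi\in\Pi$ and all $i$, we have $r(\pi)\ge0$ and $d_i(\pi)>0$.*

**Assumption 3 (Monotonicity).** *For all $\pi\in\Pi^{\rm det}$, $s\in\mathcal S$ and $a<a'$, we have $\mathbf d(\pi^{s,a})\le\mathbf d(\pi^{s,a'})$, with strict inequality in at least one coordinate.*

ZDO require strict inequality in every coordinate.

**Definition 1.** *An aggregator is separable if $\varphi(\boldsymbol\alpha)=\sum_{i=1}^m\varphi_i(\alpha_i)$, where each $\varphi_i$ is concave and nondecreasing on $\mathbb R_{>0}$, and $\varphi$ is positive on $\mathbb R_{>0}^m$.*

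The power aggregator $\sum_i\alpha_i^{\omega_i}$, with $\omega_i\in[0,1]$, is separable, and so is every single-risk aggregator. Sums $\sum_j\varphi_j(w_j^\top\boldsymbol\alpha)$ with nonzero $w_j\ge0$ are also covered: append each combination $\sum_iw_{ji}d_i$ as a further risk.

An oracle returns $\varphi_i(x)$ and a supergradient $\varphi_i'(x)$, the latter being a fixed function of $x$. For powers, $\varphi_i'(x)=\omega_i\varphi_i(x)/x$, so values suffice. We count arithmetic operations, comparisons and oracle calls. For aggregators with irrational values, these are operations on real numbers. Assumptions 1–3 are in force throughout §4 and §5.

## 4 A Lattice Perspective

### The Policy Lattice

Order $\Pi^{\rm det}$ statewise. It is a lattice with least element $\bot\equiv1$ and greatest element $\top\equiv k$. A chain in it has at most $h+1$ elements, where
$$h=n(k-1).$$
For $\lambda\in\mathbb R^m$, define the Lagrangian value function
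$$V(\lambda)=\max_{\pi\in\Pi^{\rm det}}\ \big(r(\pi)+\lambda^\top\mathbf d(\pi)\big).$$

**Lemma 2.**

1. *If $\pi\le\pi'$, then $\mathbf d(\pi)\le\mathbf d(\pi')$.*
2. *There is a greatest policy $\pi_\lambda$ attaining $V(\lambda)$, and $\lambda\le\lambda'$ implies $\pi_\lambda\le\pi_{\lambda'}$.*
3. *The policy $\pi_\lambda$ can be computed in $O(n^3k^2+mnk)$ operations.*
4. *The function $V$ is convex and supermodular.*

Parts 2 and 3 use the monotone pivoting argument of Pang and Chandrasekaran (1985) and Zadorojniy, Even, and Shwartz (2009).

*Proof.* For part 1, raise one state at a time.

By the remark after (1), the maximizers of any payoff vector form a product set, so there is a greatest one. Let $v=r+\sum_i\lambda_id_i$, and let $d$ be a nonnegative combination of the $d_i$. By (1) and Assumption 3, $\bar d^\pi(s,a)\ge0$ for $a>\pi(s)$, and $\bar d^\pi(s,a)\le0$ for $a<\pi(s)$.

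Suppose that $\pi$ is the greatest maximizer of $v+\theta d$. Then all higher actions have negative reduced costs. As $\theta$ grows, the reduced costs of lower actions do not increase. So $\pi$ remains the greatest maximizer until the reduced cost of some higher action reaches zero. At that point $\pi$ is still optimal, and the new greatest maximizer is obtained by raising each state to its highest action of reduced cost zero. The greatest maximizer is thus nondecreasing in $\theta$. Taking $d=\sum_i(\lambda_i'-\lambda_i)d_i$ proves part 2.

For part 3, take $d=\sum_id_i$. The sign conditions on $\bar d^\pi$ are now strict, so $\bot$ is the greatest maximizer for all sufficiently negative $\theta$. Follow the path up to $\theta=0$. There are at most $h$ single-state changes. Each requires a rank-one update of $Q_\pi^{-1}$ and new reduced costs, in $O(n^2k)$ operations.

Finally, $V$ is a maximum of affine functions, with subgradient $\mathbf d(\pi_\lambda)$ at $\lambda$. If $\mathbf 1_i$ is the $i$-th unit vector and $t\ge0$, then
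$$V(\lambda+t\mathbf 1_i)-V(\lambda)=\int_0^td_i(\pi_{\lambda+\theta\mathbf 1_i})\,d\theta .$$
By parts 1 and 2, this is nondecreasing in $\lambda$. Theorem 2(i) gives part 4. ∎

### The Additive Problem

Let $X_i=[d_i(\bot),d_i(\top)]$. Let $c_i$ be a convex function on $X_i$, with an oracle for its value and for a subgradient $g_i$. The map $g_i$ is nondecreasing. Consider
$$G^*=\max_{\pi\in\Pi^{\rm det}}G(\pi),\qquad G(\pi)=r(\pi)+\sum_ic_i(d_i(\pi)).\tag{3}$$
Define
$$\psi_i(b)=\max_{x\in X_i}\big(bx-c_i(x)\big),\qquad\Phi(\lambda)=V(\lambda)-\sum_i\psi_i(\lambda_i).$$
The function $\Phi$ is supermodular, because each $\psi_i$ depends on one coordinate. We can evaluate $\psi_i$ at any slope returned by the oracle, since
$$\psi_i(g_i(y))=g_i(y)\,y-c_i(y).\tag{4}$$

**Lemma 3.** *For every $\lambda$, we have $\Phi(\lambda)\le G(\pi_\lambda)$. Moreover, (3) has a maximizer $\pi^*$ such that $x^*=\mathbf d(\pi^*)$ and $\lambda^*=(g_i(x_i^*))_i$ satisfy $\pi_{\lambda^*}=\pi^*$ and $\Phi(\lambda^*)=G^*$.*

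*Proof.* The first claim follows from $c_i(x)\ge\lambda_ix-\psi_i(\lambda_i)$. Let $\pi^*$ be a maximal element of the set of maximizers of $G$. By (4),
$$G^*=r(\pi^*)+\lambda^{*\top}x^*-\sum_i\psi_i(\lambda_i^*)\le\Phi(\lambda^*)\le G(\pi_{\lambda^*})\le G^* .$$
Equality holds throughout. So $\pi^*$ attains $V(\lambda^*)$, which gives $\pi^*\le\pi_{\lambda^*}$, and $\pi_{\lambda^*}$ maximizes $G$. By maximality, the two policies coincide. ∎

In particular, if $\lambda$ maximizes $\Phi$ over a box containing $\lambda^*$, then $\pi_\lambda$ solves (3).

**Proposition 3.** *For separable $\varphi$, problem (2) has a deterministic optimal policy. It can be found by solving $O(h)$ instances of (3), with $c_i=-t\varphi_i$ and $t\ge0$.*

*Proof.* Let
$$\Theta(t)=\max_{\pi\in\Pi^{\rm det}}\big(r(\pi)-t\varphi(\mathbf d(\pi))\big).$$
This function is convex and strictly decreasing. Its zero $t^*\ge0$ is the best ratio of a deterministic policy. The expression $r(\pi)-t^*\varphi(\mathbf d(\pi))$ is convex in $\rho^\pi$, so it is nonpositive for all $\pi\in\Pi$. Hence $t^*$ is the value of (2).

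Write $\psi_i(b,t)=\max_{x\in X_i}(bx+t\varphi_i(x))$, and define $\Phi(\lambda,t)$ accordingly. Let $b\le b'$ and $t\le t'$. Let $x$ attain $\psi_i(b,t')$, and let $x'$ attain $\psi_i(b',t)$. Use $\max(x,x')$ at $(b',t')$ and $\min(x,x')$ at $(b,t)$. Since $\varphi_i$ is nondecreasing, this gives
$$\psi_i(b',t')+\psi_i(b,t)\ge\psi_i(b,t')+\psi_i(b',t).$$
Therefore $\Phi$ is supermodular in $(\lambda,-t)$.

For $0\le t\le t^*+1$, the vectors $\lambda^*$ of Lemma 3 all lie in the box $\prod_i[-(t^*+1)\varphi_i'(d_i(\bot)),0]$. By Theorem 2(ii), the greatest maximizer $\lambda(t)$ over this box is nonincreasing in $t$. The policies $\pi_{\lambda(t)}$ attain $\Theta(t)$ and form a chain. So $\Theta$ has at most $h+1$ pieces on $[0,t^*+1]$. Now apply Lemma 1, starting from $t=0$. The policy found at $t^*$ is optimal. ∎

## 5 Solving Multi-risk EMRDP

Fix an instance of (3), and fix $\pi^*,x^*,\lambda^*$ as in Lemma 3. These are unknown to the algorithm. Put
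$$B_i=[g_i(d_i(\bot)),\,g_i(d_i(\top))],\qquad B=\prod_iB_i ,$$
so that $\lambda^*\in B$. We measure the non-linearity of $c_i$ by
$$D_i(x,y)=c_i(x)-c_i(y)-g_i(y)(x-y),\qquad J_i(p,q)=\frac{c_i(p)+c_i(q)}2-c_i\Big(\frac{p+q}2\Big).$$
Both quantities are nonnegative. By convexity, $D_i(x,y)$ does not decrease as $x$ moves away from $y$, and $J_i(p,q)$ does not decrease when $[p,q]$ is enlarged.

### Brackets

**Definition 2.** *A bracket for risk $i$ is a pair of nondecreasing maps $L_i,U_i:B_i\to\Pi^{\rm det}$ such that*
$$L_i(\lambda_i^*)\le\pi^*\le U_i(\lambda_i^*).$$
*Whenever $L_i(b)\le U_i(b)$, its window at $b$ is the interval $[d_i(L_i(b)),\,d_i(U_i(b))]$.*

Each map is a step function with at most $h$ steps, so a bracket has at most $2h+1$ distinct windows. The window at $\lambda_i^*$ contains $x_i^*$.

The *intersection* $(L_i\vee L_i',\,U_i\wedge U_i')$ of two brackets is a bracket. Its window at $b$, if there is one, lies inside the windows of both brackets at $b$.

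Given one bracket for each risk, the *gap* $\Delta$ is the largest value of $J_i(p,q)$ over all $i$ and all windows $[p,q]$ of bracket $i$.

### Polyhedral Models

Put $K=100m^4$, and divide each window of bracket $i$ into $K$ equal parts. Let $Y_i$ consist of all the division points, including the window endpoints, together with the endpoints of $X_i$. The slopes $g_i(y)$, for $y\in Y_i$, are the *knots*. There are $O(m^4h)$ of them for each $i$.

Let $\tilde\psi_i$ be the piecewise linear interpolant of $\psi_i$ at the knots. It is computable by (4). It is convex, and $\tilde\psi_i\ge\psi_i$ on $B_i$. The *model* of the brackets is
$$F(\lambda)=V(\lambda)-\sum_i\tilde\psi_i(\lambda_i),\qquad\lambda\in B.$$
It is supermodular, and it is convex on each cell of the grid of knots. Hence its maximum over any sub-box is attained on the grid, once the bounds of the sub-box are added as knots. One SFM call on $O(m^5h)$ elements finds this maximum.

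For $x\in X_i$ and $b\in B_i$, define
$$e_i(x,b)=c_i(x)+\tilde\psi_i(b)-bx\ \ge0 .$$
This function is convex in each argument, and $e_i(x,g_i(y))=D_i(x,y)$ for $y\in Y_i$. Directly from the definitions,
$$G(\pi_\lambda)=F(\lambda)+\sum_ie_i(d_i(\pi_\lambda),\lambda_i).\tag{5}$$
We call the model *$\eta$-accurate* if $e_i(x_i^*,\lambda_i^*)\le\eta$ for all $i$.

**Lemma 4.** *Let $[p,q]$ be the window of bracket $i$ at $\lambda_i^*$. Then*
$$e_i(x_i^*,\lambda_i^*)\le\min\Big\{2J_i(p,q),\ \frac2K\max\{D_i(p,x_i^*),\,D_i(q,x_i^*)\}\Big\}.$$

*Proof.* We drop the index $i$. If $p=q$, then $x^*\in Y$ and the left side is zero, so assume $p<q$.

Take any $y,y'\in Y$ with $y\le x^*\le y'$. Write $\lambda^*=\theta g(y)+(1-\theta)g(y')$ with $\theta\in[0,1]$. The point $x^*$ minimizes $e(\cdot,\lambda^*)$, and $e$ is convex in its second argument. Therefore
$$e(x^*,\lambda^*)\le e(y',\lambda^*)\le\theta D(y',y),\qquad e(x^*,\lambda^*)\le e(y,\lambda^*)\le(1-\theta)D(y,y').\tag{6}$$

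Let $z=(p+q)/2$, which belongs to $Y$ because $K$ is even. Apply (6) to the half of $[p,q]$ that contains $x^*$. This bounds $e(x^*,\lambda^*)$ by $D(p,z)$ or by $D(q,z)$. These two numbers sum to $2J(p,q)$, which proves the first bound.

Next, let $[y,y']$ be one of the $K$ parts that contains $x^*$. Since $D(y,y')+D(y',y)=(y'-y)(g(y')-g(y))$, the inequalities (6) give
$$e(x^*,\lambda^*)\le\frac{q-p}K\,\min\{g(y')-\lambda^*,\ \lambda^*-g(y)\}.$$
If $y'\le z$, then
$$D(q,x^*)\ge(g(y')-\lambda^*)(q-y')\ge(g(y')-\lambda^*)\frac{q-p}2 .$$
Otherwise $y\ge z$, and in the same way $D(p,x^*)\ge(\lambda^*-g(y))(q-p)/2$. In either case the second bound follows. ∎

For an $\eta$-accurate model, put
$$M=\max_BF,\qquad\mathcal N=\{\lambda\in B:F(\lambda)\ge M-m\eta\},\qquad\varepsilon=2m^2\eta .$$

**Lemma 5.** *Suppose that the model is $\eta$-accurate. Let $\mathcal N'$ be $\mathcal N\cap\{\lambda_i\le b\}$ or $\mathcal N\cap\{\lambda_i\ge b\}$, for some $i$ and some $b\in B_i$.*

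1. *We have $\lambda^*\in\mathcal N$.*
2. *If $\mathcal N'\neq\emptyset$ and $u$ is its join or its meet, then $e_j(d_j(\pi_u),u_j)\le\varepsilon$ for all $j$.*
3. *With $O(m(h+\log m))$ SFM calls, we can decide whether $\mathcal N'$ is empty and, if it is not, compute its join and its meet.*

*Proof.* By (5), $G^*-m\eta\le F(\lambda^*)\le M\le G^*$. This proves part 1.

The set $\mathcal N'$ is compact, so its join is the join of $m$ of its points, one for each coordinate. Supermodularity gives $F(x\vee y)\ge F(x)+F(y)-M$. By induction,
$$F(u)\ge M-m^2\eta\ge G^*-\varepsilon .$$
The same holds for the meet. Part 2 now follows from (5), because $G(\pi_u)\le G^*$ and all terms $e_j$ are nonnegative.

For part 3, add $b$ as a knot without changing $\tilde\psi_i$. Let $B'$ be the sub-box cut out by the condition on $\lambda_i$. One SFM call decides emptiness. We show how to compute $u_j=\max\{\lambda_j:\lambda\in\mathcal N'\}$. Minima are computed symmetrically.

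By binary search, with $O(\log(mh))$ SFM calls, find the largest knot $b_0$ such that $\mathcal N'$ meets $\{\lambda_j\ge b_0\}$. If $b_0$ is the last $j$-th knot of $B'$, then $u_j=b_0$. Otherwise let $b_1$ be the next knot, and define on $[b_0,b_1]$
$$H(t)=\max\{F(\lambda):\lambda\in B',\ \lambda_j=t\}-(M-m\eta).$$
Since maxima over sub-boxes are attained on the grid, $H(b_0)\ge0>H(b_1)$.

Exchanging the two maximizations, over $\lambda$ and over policies, gives
$$H(t)=\max_{\pi\in\Pi^{\rm det}}\big(C_\pi+t\,d_j(\pi)-\tilde\psi_j(t)\big)$$
for constants $C_\pi$. Each term is affine on $[b_0,b_1]$, so $H$ is convex and $u_j$ is its zero. If $\lambda$ attains the maximum defining $H(t)$, then the term of $\pi_\lambda$ is tight at $t$. So one SFM call yields $H(t)$ and a tight affine minorant.

By Theorem 2(ii), the greatest such $\lambda$ is nondecreasing in $t$, and the corresponding policies $\pi_\lambda$ form a chain. Hence $H$ has at most $h+1$ pieces. Lemma 1 finds $u_j$ with $O(h)$ further calls. ∎

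### Tightening the Brackets

**Proposition 4.** *Given $\eta>0$ and an $\eta$-accurate model, a procedure $\mathrm{Refine}(\eta)$ computes a bracket $(L_i',U_i')$ for every $i$, with the following properties.*

*(a) Both endpoints $x$ of its window at $\lambda_i^*$ satisfy $D_i(x,x_i^*)\le2\varepsilon$.*

*(b) Every one of its windows $[p,q]$ satisfies $J_i(p,q)\le3\varepsilon$.*

*The procedure uses $O(m^2h(h+\log m))$ SFM calls.*

*Proof.* Fix $i$. We construct $U_i'$ by sweeping $B_i$ from right to left, starting at $b_1=\max B_i$. Step $t$ is as follows.

- If $\mathcal N\cap\{\lambda_i\le b_t\}$ is empty, give $U_i'$ the default value $\bot$ at all $b\le b_t$, and stop.
- Otherwise, let $u^t$ be the join of this set. Put $\tau^t=\pi_{u^t}$ and $q^t=d_i(\tau^t)$.
- Let $b_{t+1}$ be the largest $b\in B_i$ with $b\le u_i^t$ and $e_i(q^t,b)\ge2\varepsilon$. Set $U_i'=\tau^t$ on $(b_{t+1},b_t]$. If there is no such $b$, set $U_i'=\tau^t$ at all $b\le b_t$, and stop.

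By Lemma 5, $e_i(q^t,u_i^t)\le\varepsilon$. Hence $b_{t+1}<u_i^t\le b_t$, and convexity gives $e_i(q^t,b)\ge2\varepsilon$ for all $b\le b_{t+1}$.

The swept sets shrink, so $u^{t+1}\le u^t$ and $\tau^{t+1}\le\tau^t$. Also $u_i^{t+1}\le b_{t+1}$ and $e_i(q^{t+1},u_i^{t+1})\le\varepsilon$, which forces $\tau^{t+1}\ne\tau^t$. Thus $U_i'$ is nondecreasing, and the sweep has at most $h+2$ steps. Over all $i$, Lemma 5 gives the stated number of calls.

If $b$ receives the value $\tau^t$, then $b^-=\min(b,u_i^t)$ satisfies
$$b^-\le b,\qquad e_i(d_i(U_i'(b)),b^-)\le2\varepsilon.\tag{7}$$
Now take $b=\lambda_i^*$. Since $\lambda^*\in\mathcal N$, this slope does not receive the default value. At the step that covers it we have $\lambda^*\le u^t$. Therefore $\pi^*=\pi_{\lambda^*}\le\tau^t$ and $b^-=\lambda_i^*$. It follows that
$$D_i(q^t,x_i^*)=e_i(q^t,\lambda_i^*)-e_i(x_i^*,\lambda_i^*)\le2\varepsilon .$$

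The map $L_i'$ comes from the mirror-image sweep. It runs from left to right, uses the meets of the sets $\mathcal N\cap\{\lambda_i\ge b_t\}$, and has default value $\top$. The same arguments show that $L_i'$ is nondecreasing, that $L_i'(\lambda_i^*)\le\pi^*$, and that the lower endpoint satisfies (a). They also give, for each $b$ with a non-default value, a slope $b^+$ with
$$b^+\ge b,\qquad e_i(d_i(L_i'(b)),b^+)\le2\varepsilon.\tag{8}$$

It remains to prove (b). Let $[p,q]$ be the window at $b$. We may assume $p<q$, in which case neither map has its default value at $b$. By (7) and (8),
$$e_i(p,b^-)+e_i(q,b^+)=e_i(p,b^+)+e_i(q,b^-)-(q-p)(b^+-b^-)\le4\varepsilon .$$
Hence $e_i(p,b^-)\le4\varepsilon$, and
$$J_i(p,q)=\frac{e_i(p,b^-)+e_i(q,b^-)}2-e_i\Big(\frac{p+q}2,b^-\Big)\le3\varepsilon .\qquad∎$$

### Algorithm Description

Each round of Algorithm 1 refines the brackets twice. The first refinement makes $c_i$ nearly affine, with slope $\lambda_i^*$, on the window at $\lambda_i^*$. This makes the second model accurate enough to reduce the gap.

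**Algorithm 1: The additive problem (3)**

1. Initialize $L_i\equiv\bot$ and $U_i\equiv\top$ for all $i$.
2. Compute the gap $\Delta$. If $\Delta=0$, go to Line 6.
3. Build the model, and intersect the brackets with the output of $\mathrm{Refine}(2\Delta)$.
4. Rebuild the model, and intersect the brackets with the output of $\mathrm{Refine}(16m^2\Delta/K)$, using the value of $\Delta$ from Line 2.
5. Go to Line 2.
6. Build the model, find a maximizer $\lambda$ of $F$, and return $\pi_\lambda$.

**Theorem 5.** *Under Assumptions 1 and 3, Algorithm 1 returns a maximizer of (3) after at most $mh^2$ rounds.*

*Proof.* **Each round reduces the gap.** By the first bound of Lemma 4, the model in Line 3 is $2\Delta$-accurate. After Line 3, Proposition 4(a) shows that both endpoints $x$ of the window at $\lambda_i^*$ satisfy $D_i(x,x_i^*)\le8m^2\Delta$. Intersection preserves this bound, since it only moves the endpoints towards $x_i^*$.

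By the second bound of Lemma 4, the model in Line 4 is $(16m^2\Delta/K)$-accurate. By Proposition 4(b), the gap after Line 4 is at most
$$3\cdot2m^2\cdot\frac{16m^2\Delta}K=0.96\,\Delta<\Delta .$$

**Each reduction proves a new implication.** Let $E=\mathcal S\times\{1,\dots,k-1\}$, so that $|E|=h$. Identify a policy $\pi$ with the set $\{(s,a):a<\pi(s)\}\subseteq E$. The order on policies becomes inclusion.

Call a triple $(i,\xi,\zeta)$, with $\xi,\zeta\in E$, *open* if some $b\in B_i$ has $\xi\in U_i(b)$ and $\zeta\notin L_i(b)$. A triple that is not open certifies that $\xi\in\pi^*$ implies $\zeta\in\pi^*$. Intersection of brackets never reopens a triple, and there are $mh^2$ triples in all.

At the start of a round, let the gap $\Delta>0$ be attained for risk $i$ by the policies $\sigma=L_i(b)\subsetneq\tau=U_i(b)$. All triples $(i,\xi,\zeta)$ with $\xi\in\tau$ and $\zeta\notin\sigma$ are open. Suppose that they are all still open after the round, and consider the updated bracket.

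The sets $\{b':\xi\in U_i(b')\}$, for $\xi\in\tau$, are upward closed and hence nested. The sets $\{b':\zeta\notin L_i(b')\}$, for $\zeta\notin\sigma$, are downward closed and hence nested. By openness, the smallest set of the first kind meets the smallest set of the second kind. At a common point $b'$,
$$L_i(b')\subseteq\sigma\subseteq\tau\subseteq U_i(b').$$
The new window at $b'$ contains the old window at $b$, so the new gap is at least $\Delta$. This is a contradiction. Every round therefore closes a triple.

**The output is optimal.** When $\Delta=0$, Lemma 4 shows that the model is $0$-accurate. By (5), its maximizer $\lambda$ satisfies $G(\pi_\lambda)\ge F(\lambda)\ge F(\lambda^*)=G^*$. ∎

### Strong Polynomiality

**Theorem 6.** *Let Assumptions 1–3 hold, let $\beta\in(0,1]$, and let $\varphi$ be separable and given by a first-order oracle. A deterministic algorithm finds an optimal policy for $\mathrm{EMRDP}(\varphi)$ with a number of arithmetic operations, comparisons and oracle calls that is polynomial in $n$, $k$ and $m$.*

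*Specifically, with $h=n(k-1)$, it makes $O(m^3h^4(h+\log m))$ SFM calls on $O(m^5h)$ elements. Each function evaluation in these calls takes $O(n^3k^2+mnk)$ operations.*

*If the data are rational and the oracle returns rationals of polynomial size, then all intermediate numbers have polynomial size.*

*Proof.* Proposition 3 calls Algorithm 1 $O(h)$ times. Each call has at most $mh^2$ rounds, and each round makes $O(m^2h(h+\log m))$ SFM calls. Lemma 2 bounds the cost of evaluating $F$ at a grid point. Theorem 1 bounds the cost of an SFM call. Building models, intersecting brackets and locating the sweep points require only scans of lists of polynomial length.

For the last claim, we check that sizes do not accumulate over iterations.

- The parameter $t$ in Proposition 3 is zero or the ratio of a deterministic policy.
- Each point of $Y_i$, and the gap $\Delta$, is determined by $t$ and the risks of two deterministic policies. So the knots, the model, $M$ and $\varepsilon$ have polynomial size.
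- Each sweep point is an endpoint of $B_i$, or solves a linear equation determined by the model, $\varepsilon$ and one policy.
- Each Newton iterate in Lemma 5 is a knot or a sweep point, or solves a linear equation determined by the model, $\eta$, one policy, and one point whose coordinates are knots or sweep points.

The linear algebra of Lemma 2 and the SFM calls keep polynomial size on such inputs. ∎

For a small number of risks, the lattice structure gives a simpler algorithm.

**Proposition 7.** *Under the hypotheses of Theorem 6, and for fixed $m$, $\mathrm{EMRDP}(\varphi)$ can be solved in $O(n^{m+3}k^{m+2})$ operations.*

*Proof.* Given $\lambda_{j+1},\dots,\lambda_m$, let $\mathcal P_j$ be the problem of maximizing
$$r(\pi)+\sum_{i\le j}c_i(d_i(\pi))+\sum_{i>j}\lambda_id_i(\pi).$$
By Lemma 3, its value is the maximum of $V(\lambda)-\sum_{i\le j}\psi_i(\lambda_i)$ over $B_1\times\dots\times B_j$. By Theorem 2(ii), the value of $\mathcal P_{j-1}$, as a function of $\lambda_j\in B_j$, is attained along a chain of policies. It is therefore convex with at most $h+1$ pieces.

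The method of Eisner and Severance (1976) finds all pieces of such a function with $O(h)$ evaluations. This gives a list of policies that contains a solution of $\mathcal P_{j-1}$ for every $\lambda_j\in B_j$. Take the $\lambda_j$ that maximizes the value of $\mathcal P_{j-1}$ minus $\psi_j(\lambda_j)$. The listed policy for this $\lambda_j$ solves $\mathcal P_j$, so it suffices to return the best policy on the list.

For $j=1$, the path in the proof of Lemma 2 produces the list in $O(n^3k^2)$ operations. Thus (3) costs $O(h^{m-1}n^3k^2)$, and Proposition 3 contributes a further factor $O(h)$. ∎

## 6 Non-separable Aggregators

We now show that Theorem 6 does not extend to all risk aggregators, even for two risks. The construction alternates choice and averaging states, as in Melekopoglou and Condon (1994). Related recursions appear in Allamigeon et al. (2018) and Kaul and Végh (2026). Allman, Lo, and McCormick (2022) found a similar exponential jump from one to two monotone parameters for minimum cuts.

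**Theorem 8.** *For every $\beta\in(0,1]$ and $N\ge1$, there is an instance with $n=2N+2$ and $k=m=2$ that has the following properties.*

1. *It satisfies Assumptions 1–3, with strict monotonicity in both risks, as well as ZDO's uniqueness assumption.*
2. *Any deterministic algorithm that solves it for every risk aggregator $\varphi$, accessed through values and supergradients, makes at least $2^{N-1}-1$ queries for some $\varphi$.*

*Proof.* **The process.** Layer $j\in\{0,\dots,N\}$ consists of two states, $s_j$ and $s_j'$. For $j\ge1$, action 1 moves from $s_j$ to $s_{j-1}$, and action 2 moves from $s_j$ to $s_{j-1}'$. Both actions move from $s_j'$ to a uniformly random state of layer $j-1$. The process starts at a uniformly random state of layer $N$, and it restarts in the same way after layer $0$.

Under every policy, each state is visited with positive probability in each pass through the layers. So Assumption 1 holds. The total occupation of each layer is positive and does not depend on the policy. We divide the payoffs in each layer by that occupation. The value of a payoff vector is then its expected total over one pass.

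Define three payoffs:

- $z$ pays $1$ at $s_0$ and $-1$ at $s_0'$;
- $y$ pays $2$ per pass, and $-4^{-j}$ at $s_j$ for $j\ge1$;
- $w$ pays $2$ per pass, and $2^{j+2}$ for using action 2 in layer $j$.

Set
$$r=w+y,\qquad d_1=w+z,\qquad d_2=w-z.$$
Assumption 2 holds, since $w(\pi)\ge2$, $y(\pi)\ge5/3$ and $|z(\pi)|\le1$. Switching from action 1 to action 2 in layer $j$ adds $2^{j+2}$ to each risk immediately. It changes the expected remainder of the pass by at most $\sum_{l<j}2^{l+2}+2=2^{j+2}-2$. Both risks are therefore strictly monotone.

**Exponentially many exposed policies.** The *pattern* $\kappa\in\{1,2\}^N$ of a deterministic policy lists its actions at $s_1,\dots,s_N$. It determines the values $y_\kappa$ and $z_\kappa$ of $y$ and $z$.

For the payoff $y+\theta z$, let $\delta_j$ be the optimal remaining total from $s_j$ minus that from $s_j'$. Then
$$\delta_0=2\theta,\qquad\delta_j=\tfrac12|\delta_{j-1}|-4^{-j}.$$
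So $T_j=4^j\delta_j$ satisfies $T_j=2|T_{j-1}|-1$. This map sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence every sequence of nonzero signs of $T_0,\dots,T_{N-1}$ occurs for some $|\theta|<1/2$.

The sign of $T_{j-1}$ determines the optimal action at $s_j$. Thus each pattern $\kappa$ is the unique optimal pattern for some $\theta_\kappa$ with $|\theta_\kappa|<1/2$.

**The aggregators.** Put
$$\ell_\kappa(x)=y_\kappa+\theta_\kappa(z_\kappa-x),\qquad\ell=\min_\kappa\ell_\kappa .$$
Choose $\gamma\in(0,1)$ such that $\ell_\kappa(z_{\kappa'})>y_{\kappa'}+2\gamma$ whenever $\kappa'\neq\kappa$. We have $\ell(z_\kappa)=y_\kappa$ for every pattern, and $y(\pi)\le\ell(z(\pi))$ for all $\pi\in\Pi$.

Let $\chi=\ell+\gamma$ and $\chi_\kappa=\min(\chi,\ell_\kappa-\gamma)$. Define
$$\varphi(\boldsymbol\alpha)=\frac{\alpha_1+\alpha_2}2+\chi\Big(\frac{\alpha_1-\alpha_2}2\Big),$$
and define $\varphi_\kappa$ in the same way from $\chi_\kappa$. Each of these functions is a minimum of affine functions with coefficients in $[1/4,3/4]$. The constant terms are at least $5/3-1/2-\gamma>0$. They are therefore risk aggregators.

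For every $\pi\in\Pi$,
$$r(\pi)-\varphi(\mathbf d(\pi))=y(\pi)-\chi(z(\pi))\le-\gamma .$$
In contrast, a policy with pattern $\kappa$ has $r(\pi)-\varphi_\kappa(\mathbf d(\pi))=\gamma$. So all ratios are below $1$ under $\varphi$, while the optimal ratio exceeds $1$ under each $\varphi_\kappa$.

**The adversary.** The functions $\chi$ and $\chi_\kappa$ agree outside $Z_\kappa=\{x:\ell_\kappa(x)-\ell(x)\le2\gamma\}$. Since $\ell_\kappa-\ell$ is convex, $Z_\kappa$ is a closed interval. It contains $z_\kappa$ and no other $z_{\kappa'}$. Consequently, each real number lies in at most two of these intervals.

Run the algorithm on $\varphi$, and suppose that it makes $q$ queries and returns $\pi$. If $2(q+1)<2^N$, then some $Z_\kappa$ contains neither $z(\pi)$ nor the number $(\alpha_1-\alpha_2)/2$ of any query. The aggregators $\varphi_\kappa$ and $\varphi$ agree near every query, so the algorithm can receive the same answers on $\varphi_\kappa$ and return $\pi$ again. But $\pi$ has ratio below $1$ under $\varphi_\kappa$, so it is not optimal. Hence $q\ge2^{N-1}-1$.

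**Uniqueness.** ZDO assume that the maximizer of $r(\pi)$ subject to $\mathbf d(\pi)=\boldsymbol\alpha$ is unique for every feasible $\boldsymbol\alpha$. For generic $r$, no basis of this linear program has a nonbasic reduced cost equal to zero, and the assumption holds. Perturb each entry of $r$ generically by less than $\gamma$. This changes every $r(\pi)$ by less than $\gamma$, so it preserves positiveness and all the comparisons with $1$ above. ∎

Under monotonicity, ZDO's algorithm starts at $\bot$ and uses $\varphi$ only through evaluations. Theorem 8 therefore rules out their polynomial bound for arbitrary aggregators with $m=2$. The single-risk result of Zadorojniy, Osogami, and Davidovich (2023) is not affected.

The construction also shows why separable aggregators call for a method other than enumeration. We have
$$r-\tfrac{1-\theta}2\,d_1-\tfrac{1+\theta}2\,d_2=y+\theta z .$$
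So, for a sufficiently small perturbation, all $2^N$ patterns occur among the vertices of the induced triangulation, whatever the aggregator. For separable aggregators, Theorem 6 solves these same instances in strongly polynomial time.
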